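# Point Identification of LATE with a Randomized Second Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what two imperfect instruments identify when the second is randomly assigned. Wang (2023) identifies the local average treatment effect (LATE) by assuming that the second instrument is independent of potential outcomes within every compliance type. I show that random assignment makes this condition very restrictive: the second instrument must look monotone, and three values in general position rule out selection altogether. Imposing the condition only on the types that take the treatment removes the conflict and yields a stronger conclusion. A three-valued second instrument then point identifies the complier effect even if the first instrument has arbitrary direct effects and has defiers, although the share of compliers is not identified. For a first instrument with any finite support, I give a necessary and sufficient condition for the effect of each response type to be identified. An estimator and sharp bounds for a binary second instrument are also provided.

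## 1 Introduction

An instrument identifies LATE when it is independent, excluded, and monotone (Imbens and Angrist, 1994; Angrist, Imbens, and Rubin, 1996). Wang (2023) divides these requirements between two instruments. The first, $Z$, is monotone and may affect the outcome directly, provided that its mean direct effects are equal across compliance types. The second, $W$, is excluded and need not be monotone.

The second instruments in that paper's examples are the delivery method of a benefit, the sex composition of siblings, and class size. Such variables are attractive because they are plausibly assigned at random, and later work describes $W$ as exogenous (Bruneel-Zupanc and Beyhum, 2024). Yet the identification argument does not use random assignment. It assumes that $W$ is independent of potential outcomes *within each compliance type*. Since $W$ changes who belongs to which type, neither condition implies the other. This paper asks what the two instruments identify when $W$ really is randomly assigned.

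I first show that the two conditions fit together poorly. A randomized $W$ only redistributes a fixed population among the types, so the outcome distributions of all types can stay unchanged only if they are linearly dependent. As a result, $W$ must pass the usual tests for a monotone instrument. If it has three values in general position, the treatment must be exogenous.

I therefore require stable outcome distributions only for the types that take the treatment, and let the remaining types absorb the change in composition. This permits arbitrary selection and a truly non-monotone $W$. It also reverses the roles of the instruments. Instrument $Z$ reveals which types are moved by $W$, and $W$ supplies the variation in treatment at a fixed value of $Z$. Outcome levels are never compared across values of $Z$, so direct effects need no restriction. With three values of $W$, the complier effect is identified with or without defiers.

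The main theorem covers any finite $Z$ and any family of response types. Under testable rank conditions and overlap, the effect for a type is identified exactly when effects satisfy the linear relations among the types *nested in it*. This includes several instruments that all violate exclusion, a case that Wang (2023) leaves for future work.

For an example, let $Z$ be an increase in food stamp benefits and let $W$ be a random choice among three ways of publicizing the program. The increase may affect health differently for every group, and stigma may lead some people to leave the program. Each form of publicity may reach some groups better than others. The results apply if, within each group, being reached is unrelated to potential health.

### 1.1 Related Literature

The closest work is Wang (2023). His condition on $W$ is known in principal stratification as auxiliary independence (Ding et al., 2011; Jiang, Ding, and Geng, 2016; Jiang and Ding, 2021). Without monotonicity, Jiang, Ding, and Geng obtain local identification and show that it needs three auxiliary values. These papers impose stability on every stratum. Their targets are effects of $Z$ within strata, which combine direct and treatment effects. My target involves an outcome that is never observed for compliers, and it is identified globally in a model where the strata shares are not.

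Other approaches to a failure of exclusion restrict the direct effects or give bounds. The LATE results of Bruneel-Zupanc and Beyhum (2024) use a homogeneous direct effect and a local irrelevance condition. Flores and Flores-Lagunes (2013) derive bounds. De Chaisemartin (2017) allows defiers while keeping exclusion.

My stability assumption is a type-by-type version of the multiplicative instrument model of Hernán and Robins (2006) and Liu et al. (2025); see also Liu et al. (2026). That model has one multiplicative term and identifies the effect on the treated. Here there are several terms, and the first instrument is used to tell them apart. The idea of regressing on type shares appears in Yuan, Feller, and Miratrix (2019). The linear structure of mixtures with shifting weights is studied by Henry, Kitamura, and Salanié (2014). Heckman and Pinto (2018) and Goff (2024) give linear-algebraic criteria on response types under exclusion. To my knowledge, the nested-type criterion below is new.

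Section 2 sets out the model, and Section 3 contains the identification results. Section 4 treats estimation and gives an example. Section 5 considers a binary second instrument, and Section 6 concludes. Proofs are in the Appendix.

## 2 Heterogeneous Treatment Effects with a Randomized Second Instrument

The observed variables are a real outcome $Y$, a treatment $D\in\{0,1\}$, a first instrument $Z$ with finite support, and a second instrument $W\in\{1,\dots,K\}$. I call the subpopulation with $Z=z$ *arm* $z$. Let $D_z$ be the treatment taken under $Z=z$ at the realized value of $W$, and let $Y_{d,z}$ be an integrable potential outcome. Then $D=D_Z$ and $Y=Y_{D,Z}$.

A person's type is the set $G=\{z:D_z=1\}$. For binary $Z$, always takers, compliers, defiers, and never takers are
$$\mathrm{AT}=\{0,1\},\qquad \mathrm{CP}=\{1\},\qquad \mathrm{DF}=\{0\},\qquad \mathrm{NT}=\emptyset .$$
The researcher specifies a family $\mathcal G$ of nonempty types and assumes $G\in\mathcal G\cup\{\mathrm{NT}\}$. Monotonicity of a binary $Z$ means $\mathcal G=\{\mathrm{AT},\mathrm{CP}\}$. Let $\mathcal G_z=\{g\in\mathcal G:z\in g\}$ be the types treated in arm $z$.

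Functions of $w$ are regarded as vectors in $\mathbb R^K$, and $\mathbf 1$ is the vector of ones. Define
$$\pi_g(w)=\Pr(G=g\mid w),\qquad p_z(w)=E[D\mid z,w],\qquad m_z(w)=E[Y\mid z,w].$$
Let $F^{d,z}$ be the law of $Y_{d,z}$, and let $F_g^{d,z}$ be its law given $G=g$. The parameters of interest are
$$\tau_{g,z}=E[Y_{1,z}-Y_{0,z}\mid G=g],\qquad \mathrm{LATE}\equiv\tau_{\mathrm{CP},1}.$$

With direct effects there are two complier effects, $\tau_{\mathrm{CP},1}$ and $\tau_{\mathrm{CP},0}$, and Wang's parameter averages them. They coincide if the mean direct effect on compliers is the same with and without treatment. Reversing the labels of $D$ and $Z$, in both the assumptions and the results, gives the corresponding theory for $\tau_{\mathrm{CP},0}$.

**Assumption 1 (Instrument $Z$).** Every pair $(z,w)$ has positive probability, and $Z\perp (G,Y_{d,z})\mid W$ for all $d,z$.

**Assumption 2 (Instrument $W$).** $W\perp Y_{d,z}$ for all $d,z$.

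Assumption 2 holds when $W$ is randomized and excluded. As in Wang (2023), each independence condition concerns one potential outcome at a time. His independence assumption is equivalent to the independence in Assumption 1 together with
$$W\perp Y_{d,z}\mid G\quad\text{for all } d,z. \tag{1}$$

**Proposition 1.** *Let $Z$ be binary and monotone, and suppose that Assumptions 1–2 and condition (1) hold.*

*(i) If $\mathbf 1,p_0,p_1$ are linearly independent, then every $Y_{d,z}$ is independent of $(G,Z,W)$, and hence of $D$.*

*(ii) Put $g(0)=\mathrm{AT}$ and $g(1)=\mathrm{NT}$. For all $d,z,w,w'$ and Borel sets $B$,*
$$\Pr(Y\in B,D=d\mid z,w)-\Pr(Y\in B,D=d\mid z,w')=(2d-1)\,[p_z(w)-p_z(w')]\,F^{d,z}_{g(z)}(B).$$

By part (i), endogeneity forces the points $(p_0(w),p_1(w))$ to lie on a line. By part (ii), $W$ satisfies the inequalities of Kitagawa (2015) within each arm. Its Wald ratios, when defined, are already causal: they equal $\tau_{\mathrm{AT},0}$ in arm 0 and $\tau_{\mathrm{NT},1}$ in arm 1.

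The proposition does not contradict Wang's theorem, which does not impose Assumption 2. It shows that condition (1) is better suited to a proxy for the type than to an assigned instrument.

## 3 Identifying LATE with Unrestricted Direct Effects

I keep only the part of condition (1) that concerns treated types.

**Assumption 3 (Stability of treated types).** $W\perp Y_{d,z}\mid G=g$ for all $d$, all $z$, and all $g\in\mathcal G_z$.

A model of attention satisfies Assumptions 2–3. Each person has a latent type $G^*$, related to potential outcomes in any way, and $W$ is randomized. A person with $G^*=g$ notices the program with probability $\theta_g(W)$, independently of potential outcomes. Those who notice behave as type $g$, and the others behave as never takers. Each nonempty type is then a random sample of its latent type, while the composition of never takers changes with $W$. Different $\theta_g$ can move in opposite directions, so $W$ need not be monotone.

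Assumption 3 is substantive and does not follow from randomization. For example, it fails in a threshold-crossing model in which $W$ moves the thresholds and the marginal treatment effect is strictly monotone.

In arm $z$ we have $D=\mathbb 1\{z\in G\}$. Assumptions 1–3 therefore give
$$\Pr(Y\in B,D=1\mid z,w)=\sum_{g\in\mathcal G_z}\pi_g(w)F_g^{1,z}(B), \tag{2}$$
$$\Pr(Y\in B,D=0\mid z,w)=F^{0,z}(B)-\sum_{g\in\mathcal G_z}\pi_g(w)F_g^{0,z}(B). \tag{3}$$
Taking $B=\mathbb R$ in (2), and taking the mean of the sum of (2) and (3), yields
$$p_z=\sum_{g\in\mathcal G_z}\pi_g,\qquad m_z=E[Y_{0,z}]\,\mathbf 1+\sum_{g\in\mathcal G_z}\tau_{g,z}\,\pi_g. \tag{4}$$

The effects are thus the coefficients in a regression on the type shares. The difficulty is that the shares are generally unknown. Let $V_z\subseteq\mathbb R^K$ be the span of the observed vectors $w\mapsto\Pr(Y\in B,D=1\mid z,w)$ over all Borel sets $B$.

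**Assumption 4 (Relevance for arm $z$).**

(i) The vectors $\pi_g$, $g\in\mathcal G$, are linearly independent.

(ii) For every $z'$, the laws $F_g^{1,z'}$, $g\in\mathcal G_{z'}$, are linearly independent.

(iii) $\mathbf 1$ is not in the span of $\{\pi_g:g\in\mathcal G_z\}$.

For binary $Z$ with defiers, three values of $W$ are enough for (i) and (iii). Part (ii) then says that the treated outcomes of always takers differ in distribution from those of compliers in arm 1 and from those of defiers in arm 0. A binary outcome can satisfy it. The whole assumption is testable.

**Lemma 1.** *Under Assumptions 1–3, Assumption 4 holds if and only if $\dim V_{z'}=|\mathcal G_{z'}|$ for all $z'$, $\dim\sum_{z'}V_{z'}=|\mathcal G|$, and $\mathbf 1\notin V_z$. In that case $V_{z'}=\operatorname{span}\{\pi_g:g\in\mathcal G_{z'}\}$ for all $z'$.*

A parameter is *point identified* if it takes the same value in every model that satisfies Assumptions 1–3, has types in $\mathcal G\cup\{\mathrm{NT}\}$, and generates the observed distribution.

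**Theorem 1.** *Let $Z$ be binary and let Assumptions 1–3 hold. Consider two cases.*

*(i) $Z$ is monotone and $p_1\notin\operatorname{span}\{\mathbf 1,p_0\}$. Put $v=p_0$.*

*(ii) $\mathcal G=\{\mathrm{AT},\mathrm{CP},\mathrm{DF}\}$ and Assumption 4 holds for arm 1. Then $V_0\cap V_1$ is a line. Let $v$ span it.*

*In either case there is a $\lambda\in\mathbb R^K$ with $\lambda^\top\mathbf 1=\lambda^\top v=0$ and $\lambda^\top p_1\ne0$. For any such $\lambda$,*
$$\mathrm{LATE}=\frac{\lambda^\top m_1}{\lambda^\top p_1}, \tag{5}$$
*so LATE is point identified. In case (ii), if all four types have positive shares at every $w$, then $\Pr(\mathrm{CP})$ is not point identified.*

Formula (5) is a Wald ratio within arm 1. Its instrument is a contrast of $W$ that has no net effect on the share of always takers, and arm 0 serves only to find that contrast. Always takers are the one type treated in both arms, so their share is the one direction common to $V_0$ and $V_1$. Its scale is not identified, but the contrast does not depend on the scale.

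Case (i) uses no outcome data from arm 0. It also uses less than Assumptions 2–3. It is enough that $E[Y_{0,1}\mid W]$ is constant and that the mean effects for always takers and compliers in arm 1 do not vary with $W$.

I now turn to a general first instrument. Say that $g$ is *nested* in $h$ if $g\subseteq h$. For $h\in\mathcal G$, define
$$\mathcal C_h=\Big\{c\in\mathbb R^{\mathcal G}:\ c_g=0\text{ unless } g\subseteq h,\quad \sum_{g\in\mathcal G_{z'}}c_g=0\text{ for all } z'\Big\}.$$
This is the space of linear relations among the take-up patterns of the types nested in $h$. It depends only on $\mathcal G$. Say that *overlap* holds at $h$ if, for some $M<\infty$, $F_g^{d,z'}\le M F_h^{d,z'}$ for all $d$, all $g\in\mathcal G$ nested in $h$, and all $z'\in g$.

**Theorem 2.** *Let Assumptions 1–3 hold, let Assumption 4 hold for arm $z$, and let $h\in\mathcal G_z$. Consider the condition*
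$$\sum_{g\in\mathcal G_z}c_g\,\tau_{g,z}=0\quad\text{for every } c\in\mathcal C_h. \tag{6}$$

*(i) If (6) holds, then $\tau_{h,z}$ is point identified.*

*(ii) Suppose that every type in $\mathcal G\cup\{\mathrm{NT}\}$ has a positive share at every $w$ and that overlap holds at $h$. If (6) fails, then the identified set for $\tau_{h,z}$ contains an open interval around the true value.*

Condition (6) holds for all values of the effects exactly when no linear relation among the types nested in $h$ involves a type treated in arm $z$. Relations that involve other types are harmless. Three cases illustrate the criterion.

*An ordered monotone instrument.* The types form a chain, so their take-up patterns are linearly independent and $\mathcal C_h=\{0\}$. The effect for every type is identified in every arm in which it is treated.

*An unrestricted instrument.* If $\mathcal G$ contains all nonempty sets, condition (6) is automatic only for $h=\{z\}$. For binary $Z$, the pattern of always takers is the sum of those of compliers and defiers. Hence $\tau_{\mathrm{CP},1}$ and $\tau_{\mathrm{DF},0}$ are identified, whereas $\tau_{\mathrm{AT},1}$ is identified only when it equals $\tau_{\mathrm{CP},1}$.

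*Two instruments that both violate exclusion.* Let $Z=(Z_1,Z_2)$, with treatment weakly increasing in each binary component, as in Mogstad, Torgovitsky, and Walters (2021). The nonempty types are reluctant compliers $\{11\}$, $Z_1$ compliers $\{10,11\}$, $Z_2$ compliers $\{01,11\}$, eager compliers $\{10,01,11\}$, and always takers. The only relation is that the reluctant and eager patterns sum to the $Z_1$ and $Z_2$ patterns. The effects for the first three types are therefore identified. The effect for eager compliers in arm $11$ is identified exactly when the four complier effects in that arm satisfy the same additive relation.

## 4 Estimation

Let $Z$ be binary, let $K=3$, and suppose that the data are an i.i.d. sample of size $N$. Define $r_z(w)=E[YD\mid z,w]$, and let $\hat p_z,\hat m_z,\hat r_z$ be the vectors of cell means. With $\times$ denoting the cross product in $\mathbb R^3$, set
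$$\hat v=\hat p_0\ \text{ in case (i) of Theorem 1},\qquad \hat v=(\hat p_0\times\hat r_0)\times(\hat p_1\times\hat r_1)\ \text{ in case (ii)}.$$
The second formula presumes that the distributional differences in Assumption 4 (ii) show up in means, so that $V_z=\operatorname{span}\{p_z,r_z\}$. Otherwise $Y$ can be replaced in $r_z$ by a transformation for which they do. The estimator is
$$\widehat{\mathrm{LATE}}=\frac{\det(\mathbf 1,\hat v,\hat m_1)}{\det(\mathbf 1,\hat v,\hat p_1)}.$$

In case (i) this is two-stage least squares in arm 1, with indicators of $W$ as instruments and $\hat p_0(W)$ as a control. Appendix A.5 shows that the estimator is asymptotically normal at rate $\sqrt N$ and gives its variance, including the contribution of $\hat v$.

### 4.1 Numerical Example

The following are exact population calculations in the attention model. The instruments are independent and uniformly distributed. Potential outcomes are $Y_{d,z}=\mu_{d,z}(G^*)+U$, where $U$ is an independent standard normal variable.

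| $G^*$ | Share | $\theta(1),\theta(2),\theta(3)$ | $\mu_{0,0}$ | $\mu_{1,0}$ | $\mu_{0,1}$ | $\mu_{1,1}$ |
|---|---|---|---|---|---|---|
| AT | 0.3 | 1/3, 1, 2/3 | 2 | 4 | 1 | 5 |
| CP | 0.4 | 1, 1/4, 1 | 2 | 3 | 0 | 1 |
| DF | 0.2 | 1/2, 1/2, 1 | 1 | 2 | 0 | 1 |
| NT | 0.1 | – | 4 | 5 | 2 | 3 |

Every individual treatment effect is positive, the direct effects differ across types, and $\mathrm{LATE}=1$. The observed moments are
$$p_0=(0.2,0.4,0.4),\qquad r_0=(0.6,1.4,1.2),\qquad m_0=(2.3,2.7,2.6),$$
$$p_1=(0.5,0.4,0.6),\qquad r_1=(0.9,1.6,1.4),\qquad m_1=(1.3,1.8,1.7).$$

The Wald ratio for $Z$ is $-5.6$. The Wald ratio comparing $W=1$ with $W=2$ in arm 1 is $-5$. Ignoring the defiers and using $v=p_0$ gives $-0.5$. Case (ii) gives $v\propto(1,3,2)$ and $\lambda=(-1,-1,2)$, so that (5) equals $0.3/0.3=1$.

## 5 Extension

This section returns to Wang's design, with a monotone binary $Z$ and $K=2$. It determines what can be learned about LATE without the third value.

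Let $\Delta_g=\pi_g(2)-\pi_g(1)$, and label $W$ so that $\Delta_{\mathrm{CP}}\ge0$. Suppose that $\pi_{\mathrm{AT}}=p_0$ and $\pi_{\mathrm{CP}}=p_1-p_0$ are linearly independent, which is part of Wang's relevance condition. Then (2) identifies $\mu=E[Y_{1,1}\mid\mathrm{CP}]$. Define the observed signed measure
$$R(B)=\Pr(Y\in B,D=0\mid Z=1,W=1)-\Pr(Y\in B,D=0\mid Z=1,W=2),$$
and let $R^+$ and $R^-$ be its positive and negative parts.

**Proposition 2.** *Under these conditions and Assumptions 1–3, the sharp identified set for LATE is as follows.*

*(i) If $\Delta_{\mathrm{CP}}>0$ and $\Delta_{\mathrm{AT}}\ge0$, it is*
$$\left[\mu-\frac1\omega\int_{1-\omega}^1Q(u)\,du,\ \ \mu-\frac1\omega\int_0^\omega Q(u)\,du\right],$$
*where $\omega=\Delta_{\mathrm{CP}}/(\Delta_{\mathrm{CP}}+\Delta_{\mathrm{AT}})$ and $Q$ is the quantile function of $H=R/(\Delta_{\mathrm{CP}}+\Delta_{\mathrm{AT}})$.*

*(ii) If $\Delta_{\mathrm{CP}}>0>\Delta_{\mathrm{AT}}$ and $R^+(\mathbb R)=\Delta_{\mathrm{CP}}$, it is the point $\mu-\Delta_{\mathrm{CP}}^{-1}\int y\,dR^+(y)$.*

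*(iii) In all other cases it is $\mathbb R$.*

The bounds in (i) have the trimming form of Horowitz and Manski (1995) and Lee (2009). They are finite even though neither the outcome nor the direct effects are bounded. Case (ii) arises only if $F^{0,1}_{\mathrm{AT}}$ and $F^{0,1}_{\mathrm{CP}}$ are mutually singular. Apart from that case and a degenerate $H$, a binary $W$ gives point identification only if it leaves the share of always takers unchanged. Three values are therefore needed in general.

## 6 Conclusion

Random assignment of the second instrument changes which assumptions are reasonable and what they deliver. Stability of all compliance types leaves little room for selection. Stability of the treated types allows arbitrary selection, and with three values of the second instrument it identifies LATE without exclusion or monotonicity of the first. For a general first instrument, identification is decided by the linear relations among nested types.

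Two questions remain. One is the sharp identified set for a general family of types when the rank conditions fail. The other is inference that stays valid when defiers are rare, since the intersection of $V_0$ and $V_1$ is then poorly estimated.

## A Appendix

### A.1 Proof of Proposition 1

By Assumption 2 and condition (1), for every $w$,
$$\sum_{g\in\{\mathrm{AT},\mathrm{CP},\mathrm{NT}\}}\pi_g(w)\,\big(F_g^{d,z}-F^{d,z}\big)=0.$$
The three share vectors are $p_0$, $p_1-p_0$, and $\mathbf 1-p_1$. Under the hypothesis of (i) they are linearly independent, so $F_g^{d,z}=F^{d,z}$ for every $g$. Together with (1), this gives $Y_{d,z}\perp(G,W)$. Assumption 1 then gives $Y_{d,z}\perp(G,Z,W)$. Since $D$ is a function of $(G,Z)$, part (i) follows.

For (ii), only always takers are treated in arm 0, and only never takers are untreated in arm 1. Hence
$$\begin{aligned}
\Pr(Y\in B,D=1\mid 0,w)&=p_0(w)F^{1,0}_{\mathrm{AT}}(B),\\
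\Pr(Y\in B,D=0\mid 0,w)&=F^{0,0}(B)-p_0(w)F^{0,0}_{\mathrm{AT}}(B),\\
\Pr(Y\in B,D=1\mid 1,w)&=F^{1,1}(B)-[1-p_1(w)]F^{1,1}_{\mathrm{NT}}(B),\\
\Pr(Y\in B,D=0\mid 1,w)&=[1-p_1(w)]F^{0,1}_{\mathrm{NT}}(B).
\end{aligned}$$
Differencing between $w$ and $w'$ proves (ii). ∎

### A.2 Proof of Lemma 1

Let $L_{z'}\subseteq\mathbb R^{\mathcal G_{z'}}$ be the span of the vectors $(F_g^{1,z'}(B))_{g\in\mathcal G_{z'}}$ over all $B$. It is the whole space exactly when these laws are linearly independent. By (2), $V_{z'}$ is the image of $L_{z'}$ under the map $a\mapsto\sum_g a_g\pi_g$.

Under Assumption 4 (i)–(ii), it follows that $V_{z'}=\operatorname{span}\{\pi_g:g\in\mathcal G_{z'}\}$. The two dimension formulas follow, because every $g\in\mathcal G$ belongs to some $\mathcal G_{z'}$.

Conversely, $\dim V_{z'}=|\mathcal G_{z'}|$ forces $L_{z'}$ to be the whole space, which is (ii). The sum $\sum_{z'}V_{z'}$ lies in the span of the $\pi_g$, so the second dimension formula forces (i). Given (i) and (ii), part (iii) is the statement $\mathbf 1\notin V_z$. ∎

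### A.3 Proof of Theorem 1

In case (i), $v=p_0=\pi_{\mathrm{AT}}$. In case (ii), Lemma 1 gives
$$V_0=\operatorname{span}\{\pi_{\mathrm{AT}},\pi_{\mathrm{DF}}\},\qquad V_1=\operatorname{span}\{\pi_{\mathrm{AT}},\pi_{\mathrm{CP}}\}.$$
The three share vectors are linearly independent, so $V_0\cap V_1=\operatorname{span}\{\pi_{\mathrm{AT}}\}$. Moreover $\mathbf 1,\pi_{\mathrm{AT}},\pi_{\mathrm{CP}}$ are linearly independent.

In both cases, therefore, $\pi_{\mathrm{AT}}$ is a multiple of $v$ and $p_1\notin\operatorname{span}\{\mathbf 1,v\}$. Hence a suitable $\lambda$ exists. By (4),
$$m_1=E[Y_{0,1}]\,\mathbf 1+(\tau_{\mathrm{AT},1}-\tau_{\mathrm{CP},1})\,\pi_{\mathrm{AT}}+\tau_{\mathrm{CP},1}\,p_1. \tag{7}$$
Multiplying by $\lambda^\top$ gives (5). The rank conditions depend only on the observed distribution, directly in case (i) and by Lemma 1 in case (ii). Thus (5) holds in every observationally equivalent model.

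For the last claim, use the construction in the proof of Theorem 2 (ii) with $h=\mathrm{AT}$, $(c_{\mathrm{AT}},c_{\mathrm{CP}},c_{\mathrm{DF}})=(1,-1,-1)$, and a small $\epsilon>0$. The laws in (11) are then convex combinations of probability laws, so overlap is not needed. The new model is observationally equivalent and has complier share $\pi_{\mathrm{CP}}-\epsilon\pi_{\mathrm{AT}}$. ∎

### A.4 Proof of Theorem 2

**Part (i).** Consider any observationally equivalent model, and mark its quantities with a tilde. By Lemma 1, it also satisfies Assumption 4, and for every $z'$,
$$\operatorname{span}\{\tilde\pi_g:g\in\mathcal G_{z'}\}=V_{z'}=\operatorname{span}\{\pi_g:g\in\mathcal G_{z'}\}.$$

*Step 1: the shares are related by a triangular matrix.* For $g\in\mathcal G$, the vector $\tilde\pi_g$ lies in $\bigcap_{z'\in g}V_{z'}$. Since the $\pi_t$ are linearly independent, this intersection is $\operatorname{span}\{\pi_t:t\in\mathcal G,\ t\supseteq g\}$. Thus
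$$\tilde\pi_g=\sum_{t\in\mathcal G}T_{gt}\,\pi_t,\qquad T_{gt}=0\text{ unless } g\subseteq t.$$
Ordering the types by cardinality makes $T$ triangular. It is invertible because the $\tilde\pi_g$ are linearly independent. Hence $T_{tt}\ne0$ for all $t$.

*Step 2: its columns give relations among nested types.* Both models generate the same $p_{z'}$. Comparing the coefficients of $\pi_t$ in the first equation of (4) gives
$$\sum_{g\in\mathcal G_{z'}}T_{gt}=\mathbb 1\{z'\in t\}\quad\text{for all } z'.$$
Therefore the vector $(T_{gt}-\mathbb 1\{g=t\})_{g\in\mathcal G}$ belongs to $\mathcal C_t$. If $t\subseteq h$, then $\mathcal C_t\subseteq\mathcal C_h$. So (6) yields
$$\sum_{g\in\mathcal G_z}T_{gt}\,\tau_{g,z}=\tau_{t,z}\qquad\text{for } t\in\mathcal G_z,\ t\subseteq h. \tag{8}$$

*Step 3: the effects agree.* Both models generate the same $m_z$. If $g\in\mathcal G_z$ and $g\subseteq t$, then $t\in\mathcal G_z$. By Assumption 4, the vectors $\mathbf 1$ and $\pi_t$, $t\in\mathcal G_z$, are linearly independent. Comparing coefficients in the second equation of (4) gives
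$$\sum_{g\in\mathcal G_z}T_{gt}\,\tilde\tau_{g,z}=\tau_{t,z}\qquad\text{for } t\in\mathcal G_z. \tag{9}$$
Subtracting (8) from (9),
$$\sum_{g\in\mathcal G_z,\ g\subseteq t}T_{gt}\,(\tilde\tau_{g,z}-\tau_{g,z})=0\qquad\text{for } t\in\mathcal G_z,\ t\subseteq h.$$
Since $T_{tt}\neq0$, induction on $|t|$ shows that $\tilde\tau_{t,z}=\tau_{t,z}$ for all such $t$. In particular this holds for $t=h$.

**Part (ii).** Choose $c\in\mathcal C_h$ with $s=\sum_{g\in\mathcal G_z}c_g\tau_{g,z}\neq0$. For small $|\epsilon|$, define
$$\tilde\pi_g=\pi_g+\epsilon c_g\pi_h\quad(g\in\mathcal G),\qquad \tilde\pi_{\mathrm{NT}}=\mathbf 1-\sum_{g\in\mathcal G}\tilde\pi_g. \tag{10}$$
These shares are positive. They leave every $p_{z'}$ unchanged because $c\in\mathcal C_h$.

For each $d$ and each $z'\in h$, define
$$\tilde F_h^{d,z'}=\frac{1}{1+\epsilon c_h}\Big(F_h^{d,z'}-\epsilon\sum_{g\in\mathcal G_{z'},\,g\ne h}c_gF_g^{d,z'}\Big). \tag{11}$$
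This measure has mass one because $\sum_{g\in\mathcal G_{z'}}c_g=0$. It is nonnegative for small $|\epsilon|$ by overlap, and it has a finite mean. For $g\in\mathcal G_{z'}$ with $g\ne h$, keep $\tilde F_g^{d,z'}=F_g^{d,z'}$. Then for all $d$ and $z'$,
$$\sum_{g\in\mathcal G_{z'}}\tilde\pi_g\tilde F_g^{d,z'}=\sum_{g\in\mathcal G_{z'}}\pi_gF_g^{d,z'}. \tag{12}$$
For $z'\in h$ this follows by substituting (10) and (11). For $z'\notin h$ no type in $\mathcal G_{z'}$ is nested in $h$, so no term changes.

Now build a model as follows. Draw $(Z,W)$ from its original law, and draw $G$ from $\tilde\pi(W)$. Given $(G,Z,W)$, draw the potential outcomes independently:

- If $z'\in G$, draw $Y_{d,z'}$ from $\tilde F_G^{d,z'}$.
- If $z'\notin G$, draw $Y_{d,z'}$ from its original conditional law given $D_{z'}=0$ and $W$.

Assumptions 1 and 3 hold by construction. By (12), the joint law of $(Y_{d,z'},D_{z'})$ given $W$ is the same as in the original model, for every $d$ and $z'$. Hence Assumption 2 holds and the observed distribution is unchanged.

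Finally, (11) gives
$$\tilde\tau_{h,z}-\tau_{h,z}=-\frac{\epsilon s}{1+\epsilon c_h}.$$
This covers a neighborhood of zero as $\epsilon$ varies around zero. ∎

### A.5 Asymptotic Distribution of the Estimator

Suppose that $E[Y^2]<\infty$. Let $v$ be the population analogue of $\hat v$, and assume that $\mathbf 1,v,p_1$ are linearly independent. Put $\lambda=\mathbf 1\times v$, $\hat\lambda=\mathbf 1\times\hat v$, and $\tau=\mathrm{LATE}$.

By (7), $m_1-\tau p_1=\alpha\mathbf 1+\beta v$ for some scalars $\alpha,\beta$. Since $\hat\lambda$ is orthogonal to $\mathbf 1$ and $\hat v$,
$$\widehat{\mathrm{LATE}}-\tau=\frac{\hat\lambda^\top\big[(\hat m_1-m_1)-\tau(\hat p_1-p_1)-\beta(\hat v-v)\big]}{\hat\lambda^\top\hat p_1}. \tag{13}$$

In case (ii), write $v=a_zp_z+b_zr_z$ for $z=0,1$, and let $n_z=p_z\times r_z$. The vectors $n_0,n_1$ form a basis of $v^\perp$. So $\lambda=\lambda^0+\lambda^1$, with $\lambda^z$ a multiple of $n_z$.

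Put $u_z=a_z\hat p_z+b_z\hat r_z$ and $\hat n_z=\hat p_z\times\hat r_z$. Then $\hat n_z^\top(\hat v-u_z)=0$. Both $\hat n_z-n_z$ and $\hat v-u_z$ are $O_p(N^{-1/2})$, so $n_z^\top(\hat v-u_z)=O_p(N^{-1})$. Therefore
$$\lambda^\top(\hat v-v)=\sum_{z=0}^1(\lambda^z)^\top\big[a_z(\hat p_z-p_z)+b_z(\hat r_z-r_z)\big]+O_p(N^{-1}).$$
In case (i) the same formula holds with $\lambda^0=\lambda$, $\lambda^1=0$, and $(a_0,b_0)=(1,0)$.

Let $P_{zw}=\Pr(Z=z,W=w)$. Substituting into (13) and applying the central limit theorem to the six cells gives $\sqrt N(\widehat{\mathrm{LATE}}-\tau)\to\mathcal N(0,\sigma^2)$ in distribution, where
$$\sigma^2=\frac1{(\lambda^\top p_1)^2}\sum_{w=1}^3\left\{\frac{\operatorname{Var}\!\big[\lambda_w(Y-\tau D)-\beta\lambda^1_wD(a_1+b_1Y)\mid 1,w\big]}{P_{1w}}+\frac{\operatorname{Var}\!\big[\beta\lambda^0_wD(a_0+b_0Y)\mid 0,w\big]}{P_{0w}}\right\}.$$

### A.6 Proof of Proposition 2

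Write $F_A=F^{0,1}_{\mathrm{AT}}$ and $F_C=F^{0,1}_{\mathrm{CP}}$. By (3),
$$\Delta_{\mathrm{AT}}F_A+\Delta_{\mathrm{CP}}F_C=R. \tag{14}$$

Conversely, take any two probability laws with finite means that solve (14). Starting from the true model, redraw $Y_{0,1}$ for always takers and compliers from these laws, independently of everything else given the type. The data do not change, because $Y_{0,1}$ is never observed for these types. Assumptions 1 and 3 continue to hold. The new law of $Y_{0,1}$ given $W=w$ is
$$\Pr(Y\in\cdot\,,D=0\mid 1,w)+\pi_{\mathrm{AT}}(w)F_A+\pi_{\mathrm{CP}}(w)F_C,$$
and (14) says that it is the same for both values of $w$. So Assumption 2 holds as well. The identified set therefore consists of the values $\mu-\int y\,dF_C$ over all solutions of (14).

Suppose that $\Delta_{\mathrm{CP}}>0$ and $\Delta_{\mathrm{AT}}\ge0$. The admissible $F_C$ are then the probability laws with $\omega F_C\le H$. Let $U$ be uniform on $(0,1)$. Every admissible law stochastically dominates the law of $Q(\omega U)$ and is dominated by that of $Q(1-\omega+\omega U)$. These two laws and their mixtures are admissible. This proves (i).

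Suppose that $\Delta_{\mathrm{CP}}>0>\Delta_{\mathrm{AT}}$. By minimality of the Jordan decomposition, the solutions of (14) are
$$\Delta_{\mathrm{CP}}F_C=R^++S,\qquad |\Delta_{\mathrm{AT}}|F_A=R^-+S,$$
where $S$ is any nonnegative measure with a finite first moment and mass $\Delta_{\mathrm{CP}}-R^+(\mathbb R)$. If this mass is zero, we obtain (ii). If it is positive, placing $S$ at an arbitrary point makes the mean of $F_C$ arbitrary.

Finally, if $\Delta_{\mathrm{CP}}=0$, then (14) does not restrict $F_C$. This proves (iii). ∎
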